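# The work of keeping red and blue points separable as they arrive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Red and blue points of $\mathbb{R}^d$ arrive one at a time, and after each arrival we must move points so that the colors are linearly separable. We compare the work done with the error of the best linear separator of the whole input, which is the work needed when the input is known in advance. Allowing unlimited computation, and an oblivious adversary for randomized algorithms, we determine the optimal competitive ratios up to absolute constant factors. For the total distance travelled they are $\Theta(d^{3/2})$ deterministically and $\Theta(d^{1/3}\log^{2/3}d)$ with randomization. For the largest distance they are $\Theta(d^{3/2})$ and $\Theta(d^{1/3})$, and for the sum of squared distances $\Theta(d^3)$ and $\Theta(d^{2/3})$. For the number of points moved, on inputs in general position, the deterministic ratio is exactly $d+2$.

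## 1 Introduction

Let $p_1,\dots,p_n$ be points in $\mathbb{R}^d$, with $\sigma_i=1$ if $p_i$ is red and $\sigma_i=-1$ if it is blue. For $w\ne0$ and $c\in\mathbb{R}$ put
$$e_i(w,c)=\max\{0,\ \sigma_i(\langle w,p_i\rangle-c)\}.$$
The hyperplane $\langle w,x\rangle=c$ *misclassifies* $p_i$ if $e_i(w,c)>0$. When $|w|=1$, the *error* $e_i(w,c)$ is the distance that $p_i$ must travel to become well classified. The points are *separable* if some hyperplane misclassifies none of them. Points on the hyperplane are well classified, and one side may be empty.

Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara and Urrutia [2] measure the quality of a separator by the work of moving the misclassified points, and they compute optimal separators for four measures. We ask how much more work is needed if the data must be kept separable while it is still arriving.

An *online algorithm* receives $p_t$ and $\sigma_t$ at time $t$. It may then move any of the first $t$ points, and it must leave them separable. Let $\ell_i$ be the total distance travelled by the $i$th point. We use the criteria of [2].

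1. MinMax: the work is $\|\ell\|_\infty$.
2. MinSum: the work is $\|\ell\|_1$.
3. MinSum²: the work is $\|\ell\|_2^2$.
4. MinMis: the work is the number of indices with $\ell_i>0$.

With advance knowledge we would move each misclassified point directly onto an optimal separator of the whole input, and nothing cheaper is possible. So the offline optimum is the error studied in [2]. An algorithm has *competitive ratio* $K$ if, on every input, its expected work is at most $K$ times this optimum. The input does not depend on the random choices of the algorithm, and we do not restrict running time.

For the first three criteria we find the order of growth in $d$ of the best deterministic and randomized ratios (Theorems 2.9, 3.6 and 4.1). The bounds do not depend on $n$. For MinMis we find the deterministic ratio on inputs in general position (Theorem 5.1). Table 1 collects the results.

We know of no earlier work on this question. Glazenburg, van Kreveld and Staals [11] maintain good separators of a changing planar set, but their cost is update time. In convex body chasing [8] the cost is movement, but the separable configurations form a nonconvex set whose dimension grows with $n$. Closest to our problem are online search for a hyperplane [1, 10] and online covering with sparse constraints [4, 7, 12]. We discuss these where we use them.

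## 2 MinMax

We start with MinMax, where the method is easiest to see. The tools of this section are stated for every $q\in\{1,2,\infty\}$, since we will reuse them. We write $f_1,f_2,\dots$ for coordinate unit vectors. Vectors indexed by the points are padded with zeros as new points arrive.

### 2.1 Moving along one direction

Let $\mathrm{opt}(t)$ be the minimum of $\|e(w,c)\|_q$ over $|w|=1$ and $c$, for the first $t$ points. While $\mathrm{opt}(t)=0$ we move nothing. The times with $2^{j-1}<\mathrm{opt}(t)\le2^j$ form an *epoch*. We treat each epoch separately, scaled by $2^{-j}$, and we begin and end it with every point *at home*, in its original position. Summing a geometric series gives the following.

**Observation 2.1.** *If in each scaled epoch the vector of distances travelled has expected $q$-norm at most $K$, then $\mathbb{E}\|\ell\|_q\le4K\,\mathrm{opt}(n)$. By Minkowski's inequality, the same holds with root mean squares in place of expectations.*

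Consider one scaled epoch. The sets
$$U_t=\{w:\ |w|=1,\ \|e(w,c)\|_q\le1\text{ on the first $t$ points, for some }c\}$$
are nonempty, compact and decreasing in $t$. Let $h_t(v)=\max_{w\in U_t}\langle w,v\rangle$. For a unit vector $v$ define
$$Y_t(v)=\{y\in\mathbb{R}^t:\ y\ge e(w,c)\text{ for some }(w,c)\text{ with }\langle w,v\rangle=1\}.$$
As a projection of a polyhedron, $Y_t(v)$ is a polyhedron. It is closed under increasing coordinates. For $t\le T$, the first $t$ coordinates of a vector of $Y_T(v)$ form a vector of $Y_t(v)$.

**Observation 2.2.** *If $y\in Y_t(v)$, then the points $p_i-\sigma_iy_iv$, $i\le t$, are separable. If $a=\langle w,v\rangle>0$, then $e(w,c)/a\in Y_t(v)$. In particular, if $h_t(v)\ge1/\beta>0$, then $Y_t(v)$ contains a vector of $q$-norm at most $\beta$.*

Indeed, when $\langle w,v\rangle=1$ the displacement lowers $\sigma_i(\langle w,p_i\rangle-c)$ by exactly $y_i$. The second claim follows by scaling $(w,c)$.

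A *run* with direction $v$, budget $\beta>0$ and $J$ stages is a deterministic online procedure that can be started at any time of the epoch. At each time it either quits for good, or outputs a vector $y\in Y_t(v)$ and a stage number. We require two properties.

- It does not quit while $h_t(v)\ge1/\beta$.
- The stage numbers lie in $\{1,\dots,J\}$ and never decrease. Within a stage no coordinate of $y$ decreases, and $\|y\|_q\le8\beta$.

We *follow* a run by placing the points as in Observation 2.2. Following all or part of one stage costs at most $16\beta$ in the $q$-norm, including the trips from and to home.

For $q=\infty$ there are runs with $J=1$: output $(\beta,\dots,\beta)$, and quit when $h_t(v)<1/\beta$.

### 2.2 Upper bounds

Antoniadis et al. [1] search for a hyperplane by visiting the vertices of a cross-polytope. The same directions serve here.

**Lemma 2.3.** *Given runs with $J$ stages, a deterministic algorithm handles an epoch at cost at most $32Jd^{3/2}$.*

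*Proof.* Follow runs with budget $\sqrt d$ in the directions $\pm f_1,\dots,\pm f_d$, starting each when the previous one quits. Let $w^*$ belong to the last set $U_t$ of the epoch. One of these directions $v$ has $\langle w^*,v\rangle\ge1/\sqrt d$, and its run never quits. ∎

Randomization allows a much better strategy. If $U_t$ is large, a random direction is likely to be useful. If $U_t$ is small, we can keep track of all its essentially different directions.

We measure size by the Gaussian width $\omega_t=\mathbb{E}\,h_t(g)$, where $g$ is a standard Gaussian vector. We need two standard facts; see [6].

- *Gaussian concentration.* If $F$ is 1-Lipschitz and $a>0$, then $\Pr[F(g)\le\mathbb{E}F(g)-a]\le \exp(-a^2/2)$.
- *Sudakov's inequality.* If the points of a finite set $V$ are pairwise at distance at least 1, then $\ln|V|=O\big((\mathbb{E}\max_{v\in V}\langle v,g\rangle)^2\big)$.

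Combining online algorithms by exponential weights is due to Blum and Burch [5]. Step 3 below is a variant of the shrinking dartboard of Geulen, Vöcking and Winkler [9].

**Algorithm 1: Randomized-epoch**

Set $\omega=4(J\sqrt d)^{1/3}$ and $\beta=4\sqrt d/\omega$.

1. While $\omega_t\ge\omega$, follow a run with direction $g/|g|$ and budget $\beta$. Whenever it quits, start another with a fresh $g$.
2. At the first time $t$ with $\omega_t<\omega$, choose a maximal set $V\subseteq U_t$ with pairwise distances at least 1. From then on, simulate a run with budget 2 for every $v\in V$.
3. For $v\in V$ and $1\le j\le J$, create a *token* $(v,j)$ of weight $2^{-j}$. It is alive while the run of $v$ has not quit and has stage number at most $j$. Draw a live token with probability proportional to its weight, and follow its run. Whenever the token dies, draw again.

**Lemma 2.4.** *Algorithm 1 has expected cost $O((J^2d)^{1/3}+J)$. If $J=1$, its root mean square cost is $O(d^{1/3})$.*

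*Proof.* If Step 1 occurs, let $T$ be its last time, which depends only on the input. The function $h_T$ is 1-Lipschitz and $\omega\ge4$, so $\Pr[h_T(g)<\omega/2]\le \exp(-2)<1/4$. By Markov's inequality, $\Pr[|g|>2\sqrt d]\le1/4$.

Thus each draw satisfies $h_T(g/|g|)\ge1/\beta$ with probability at least $1/2$, and its run then lasts through time $T$. The number of runs is dominated by a geometric variable of mean 2. Each run costs at most $16J\beta=O((J^2d)^{1/3})$.

In Step 2, Sudakov's inequality gives $\ln|V|=O(\omega^2)$. A vector $w^*$ in the last set $U_t$ is within distance 1 of some $v\in V$. Then $\langle w^*,v\rangle\ge1/2$, so the run of $v$ never quits. Hence the total live weight $Z_t$ always lies between $2^{-J}$ and $|V|$.

Given the times of all draws so far, the token we hold is distributed over the live tokens in proportion to weight. This follows by induction, since both survival and redrawing preserve the property. So redraws at different times are independent events, with probabilities
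$$1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t).$$
The number $X$ of draws therefore satisfies $\mathbb{E}X\le1+\ln(2^J|V|)=O(\omega^2+J)$ and $\operatorname{Var}X\le\mathbb{E}X$.

Suppose we draw $(v,j)$ when the run of $v$ is in stage $j_0$. We follow at most $j-j_0+1$ stages before the token dies. Given the past and $v$, this number is a truncated geometric variable of mean at most 2. So Step 3 has expected cost at most $64\,\mathbb{E}X$. If $J=1$, it costs at most $32X$, and the second claim follows from the variance bound. ∎

### 2.3 Lower bounds

We will force one point to keep out of a growing convex body spanned by red points. The difficulty is that the algorithm could move the red points instead. We prevent this by spending one dimension and placing them very far away.

Write $\mathbb{R}^d=\mathbb{R}^{d-1}\times\mathbb{R}$ and fix $M\ge1$. For $x,b\in\mathbb{R}^{d-1}$:

- An *anchor at $x$* is the red point $(Mx,M^2)$.
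- A *pair at $b$* consists of the blue point $(b,M)$ and a red point at the origin.

The *position* of a pair consists of the first $d-1$ coordinates of its current blue point minus its current red point. The position starts at $b$. It travels no farther than the two members together.

**Lemma 2.5.** *Consider an input made of pairs and anchors. Let $Q\subset\mathbb{R}^{d-1}$ be the convex hull of the locations $x$ of its anchors.*

*(a) Suppose $|u|\ge1$ and $\langle u,x\rangle\le\gamma$ on $Q$. Then some hyperplane misclassifies no red point, and gives the blue point of each pair at $b$ an error of at most $\max\{0,\gamma-\langle u,b\rangle\}$.*

*(b) For every $\Lambda\ge1$ and $\varepsilon>0$, the following holds when $M$ is large enough. Suppose all the locations $x$ and $b$ have norm at most $\Lambda$, no point has travelled more than $\Lambda$, and the current points are separable. If $\xi$ is the average position of some pairs, then $Q$ does not contain the ball of radius $\varepsilon$ about $\xi$.*

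*Proof.* For (a), take $w=(u,-\gamma/M)$ and $c=0$, and note that $|w|\ge1$.

For (b), divide all last coordinates by $M$. This preserves separability. Let $(u,u_0)$ be a unit normal of a separator of the resulting points, directed toward the blue side.

The average of the chosen blue points, minus the average of their red partners, is $(\xi,1+\zeta)$ with $|\zeta|\le2\Lambda/M$. Hence
$$\langle u,\xi\rangle+u_0\ge-2\Lambda/M.$$
An anchor at $x$ lies within $\Lambda$ of $M(x,1)$, and every blue point has norm at most $3\Lambda$. Hence
$$\langle u,x\rangle+u_0\le4\Lambda/M\qquad(x\in Q).$$
If $Q$ contains the ball, these inequalities give $|u|\le6\Lambda/(\varepsilon M)$. Since then $\xi\in Q$ and $|\xi|\le\Lambda$, they also give $|u_0|\le4\Lambda/M+\Lambda|u|$. For large $M$ this contradicts $|(u,u_0)|=1$. ∎

The deterministic bound rests on a theorem of Nazarov [10, Theorem 5.1]: there is an absolute constant $\kappa>0$ such that every curve in $\mathbb{R}^k$ whose convex hull contains a unit ball has length at least $\kappa k^{3/2}$.

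**Lemma 2.6.** *For every deterministic algorithm there is an input with $\|\ell\|_\infty=\Omega(d^{3/2})$ and $\mathrm{opt}(n)\le2$ for every $q$.*

*Proof.* Let $k=d-1$, $L=\kappa k^{3/2}$, $\Lambda=L+1$ and $\varepsilon=1/(2\sqrt k)$. Take $M$ from Lemma 2.5(b), and present one pair at 0.

Repeat the following while the position has travelled less than $L$ and no point has travelled more than $\Lambda$. If the current position is $\xi$, present anchors at $\xi\pm f_1,\dots,\xi\pm f_k$.

These locations have a convex hull containing the ball of radius $2\varepsilon$ about $\xi$. By Lemma 2.5(b), every batch except possibly the last makes the position move more than $\varepsilon$. So the process stops, and then some point has travelled at least $L/2$.

All the centers $\xi$ lie on a curve of length less than $L$. By Nazarov's theorem, some unit vector $u$ has $\langle u,\xi\rangle\le1$ for all of them. Apply Lemma 2.5(a) with $\gamma=2$. ∎

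Against a randomized algorithm we cannot see the position. Instead we offer exponentially many nearly orthogonal exits and close them at random. A position may use several exits at once, and the next lemma shows that this does not pay.

**Lemma 2.7.** *There is an absolute constant $c_0>0$ with the following property. For positive integers $k,m,\rho$ with $m\rho^2\le c_0k$, there is a random chain $W_0\supset\dots\supset W_m$ of nonempty subsets of a fixed finite set of unit vectors in $\mathbb{R}^k$, for which the following holds.*

*Let $x_0=0$, and let each $x_t\in\mathbb{R}^k$ be a function of $W_0,\dots,W_t$. Call $t$ an* escape *if $\langle w,x_t\rangle\ge1$ for some $w\in W_t$. For $T\le m$, let $N_T$ count the escapes $t\le T$, and let $L_T=\sum_{t=1}^T|x_t-x_{t-1}|$. Then*
$$\mathbb{E}\min\{\rho,N_T\}\le7\,\mathbb{E}L_T.$$

*Proof.* We use the restricted isometry property of random sign matrices [3]. It gives an absolute constant $C$ such that, for $a,N\ge2$ and $k\ge Ca\ln N$, there are $N$ distinct unit vectors in $\mathbb{R}^k$ with
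$$\sum_{w\in A}\langle w,x\rangle^2\le2|x|^2\tag{1}$$
for every $x$ and every set $A$ of at most $a$ of them. (For $N\le k$, orthonormal vectors suffice.)

Let $W_0$ be such a set with $N=4^m$ and $a=8\rho^2$. Let $W_t$ be a uniformly random quarter of $W_{t-1}$. Define
$$\Phi_t(x)=\Big(\sum_{w\in W_t}\max\{0,\langle w,x\rangle-\tfrac12\}^2\Big)^{1/2}.$$
If $|x|\le\rho$, then (1) shows that fewer than $8\rho^2$ terms are nonzero. The triangle inequality on these terms, together with (1), gives
$$\Phi_t(x)\le\Phi_t(x')+\sqrt2\,|x-x'|\qquad\text{for }|x|\le\rho\text{ and all }x'.$$
Each term survives a step with probability $1/4$. By Jensen's inequality,
$$\mathbb{E}[\Phi_t(x_{t-1})\mid W_0,\dots,W_{t-1}]\le\tfrac12\Phi_{t-1}(x_{t-1}).$$

Put $\varphi_t=\Phi_t(x_t)$ if $x_0,\dots,x_t$ all have norm at most $\rho$, and $\varphi_t=0$ otherwise. Then $\varphi_0=0$ and
$$\mathbb{E}\varphi_t\le\tfrac12\mathbb{E}\varphi_{t-1}+\sqrt2\,\mathbb{E}|x_t-x_{t-1}|.$$
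Summing gives $\sum_{t\le T}\mathbb{E}\varphi_t\le2\sqrt2\,\mathbb{E}L_T$.

If the path leaves the ball of radius $\rho$ by time $T$, then $L_T>\rho$. Otherwise every escape $t\le T$ has $\varphi_t\ge1/2$. In both cases $\min\{\rho,N_T\}\le L_T+2\sum_{t\le T}\varphi_t$. Finally, $1+4\sqrt2<7$. ∎

By averaging over its random choices, a randomized algorithm inherits any lower bound that holds for all deterministic algorithms on one random input.

**Lemma 2.8.** *There is a random input with $\mathrm{opt}(n)\le2$ for every $q$, on which every deterministic algorithm has $\mathbb{E}\|\ell\|_\infty=\Omega(d^{1/3})$.*

*Proof.* Let $d$ be large, $k=d-1$ and $m=\rho=\lfloor(c_0k)^{1/3}\rfloor$. Present one pair at 0. In round $t=1,\dots,m$, present anchors at the vertices of
$$Q_t=\{x:\ \|x\|_\infty\le2\rho+1,\ \ \langle w,x\rangle\le2\text{ for all }w\in W_t\}.$$
Choose $M$ for $\varepsilon=1$ and $\Lambda=(2\rho+1)\sqrt k$. Lemma 2.5(a), with $u\in W_m$ and $\gamma=2$, bounds the optimum.

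Let $F$ be the event $\|\ell\|_\infty>\rho$. If $\Pr[F]\ge1/2$, we are done. Otherwise let $x_t$ be the position after round $t$. Outside $F$ every round is an escape, since $Q_t$ would otherwise contain the unit ball about $x_t$. Lemma 2.7 gives $\mathbb{E}L_m\ge\rho/14$, and so $\mathbb{E}\|\ell\|_\infty\ge\rho/28$. ∎

Our lower bounds for the distance criteria do not depend on degeneracy. Perturbing the $i$th point into general position by at most $2^{-i}$ on arrival changes $\|\ell\|_q$ and $\mathrm{opt}(n)$ by at most 1.

Combining Observation 2.1 with Lemmas 2.3, 2.4, 2.6 and 2.8, we obtain the following.

**Theorem 2.9.** *The optimal competitive ratio for* MinMax *in $\mathbb{R}^d$ is $\Theta(d^{3/2})$ for deterministic algorithms and $\Theta(d^{1/3})$ for randomized algorithms.*

## 3 MinSum

Now $q=1$. We can no longer move every point by the full budget, so we must learn which points to move as well as the direction.

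### 3.1 Moving along one direction

Put $D=d+1$. For a fixed direction we face a covering problem with sparse constraints.

**Lemma 3.1.** *The set $Y_t(v)$ is defined by $y\ge0$ and finitely many inequalities $\langle\lambda,y\rangle\ge1$, where each $\lambda$ is nonnegative and has at most $D$ nonzero entries.*

*Proof.* Given $y\ge0$, each condition $y_i\ge e_i(w,c)$ defines a convex subset of the $d$-dimensional affine space $\{(w,c):\langle w,v\rangle=1\}$. By Helly's theorem, $y\in Y_t(v)$ exactly when every set of at most $D$ conditions can be met.

For each such set of indices, the admissible restrictions of $y$ form a nonempty polyhedron that is closed under increasing coordinates. Within the nonnegative orthant, this polyhedron is defined by inequalities of the stated form. ∎

We use the update rule of online covering [7, 12]. To *grow* $y\ge0$, choose a violated inequality from Lemma 3.1. Until it holds, increase the coordinates with $\lambda_i>0$ at the rates
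$$dy_i/d\tau=\lambda_iy_i+1/D.$$
Repeat until $y\in Y_t(v)$. We call $\tau$ the *growth time*. For a vector $x\ge0$ define the potential
$$\Psi_x(y)=\sum_{i:\,x_i>0}x_i\ln(1+Dy_i/x_i).$$
By concavity of the logarithm,
$$0\le\Psi_x(y)\le\beta\ln(1+D\|y\|_1/\beta)\qquad\text{whenever }\|x\|_1\le\beta.\tag{2}$$

**Lemma 3.2.** *During growth at time $t$, the norm $\|y\|_1$ increases at rate at most 2. If $x/a\in Y_T(v)$ for some $T\ge t$ and $0<a\le1$, then $\Psi_x(y)$ increases at rate at least $a$.*

*Proof.* The first rate is at most $\langle\lambda,y\rangle+1\le2$. An index with $\lambda_ix_i>0$ contributes to the second rate the amount
$$\frac{(\lambda_ix_i)\,y_i+x_i/D}{y_i+x_i/D},$$
which is a weighted average of $\lambda_ix_i$ and 1. So that rate is at least $\sum_i\min\{\lambda_ix_i,1\}\ge\min\{\langle\lambda,x\rangle,1\}\ge a$. ∎

Bhattacharya et al. [4] show how to keep a covering solution small with logarithmic total movement. The version we need has a short proof.

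**Lemma 3.3.** *For $q=1$ there are runs with $J\le1+\ln(1+8D)$ stages.*

*Proof.* Start from $y=0$. At time $t$, quit if $h_t(v)<1/\beta$, and otherwise grow $y$. Whenever $\|y\|_1$ reaches $8\beta$, halve $y$, begin a new stage, and continue growing as needed.

Let $T$ be the last time of the epoch with $h_T(v)\ge1/\beta$. Take $x\in Y_T(v)$ with $\|x\|_1\le\beta$. A completed stage uses growth time at least $2\beta$, so it raises $\Psi_x$ by at least $2\beta$. Halving lowers $\Psi_x$ by at most $\beta\ln2<\beta$. By (2), at most $\ln(1+8D)$ stages are completed. ∎

Lemma 2.4 now gives the randomized ratio $O(d^{1/3}\log^{2/3}d)$.

### 3.2 A deterministic algorithm

Lemma 2.3 gives only $O(d^{3/2}\log d)$, because it learns which points to move anew in every direction. We remove the logarithm by passing an average of earlier displacements from one direction to the next.

**Algorithm 2: Deterministic-MinSum-epoch**

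Let $v_1,\dots,v_{2d}$ be the vectors $\pm f_1,\dots,\pm f_d$. Set $\theta=20\sqrt d$, $\eta=1/(2\sqrt d)$ and $\mu_1=0$. For $j=1,\dots,2d$, perform the following round.

1. Set $y=\mu_j$.
2. Keep $y$ in $Y_t(v_j)$ by growing it, and place the points as in Observation 2.2. Stop as soon as the growth time of this round reaches $\theta$, even in the middle of an arrival.
3. Write $y=\mu_j+\delta_j$. Set $\mu_{j+1}=(1-\eta)\mu_j+\eta\delta_j$, and send the points home.

**Lemma 3.4.** *Algorithm 2 never completes all $2d$ rounds, and its cost is at most $320\,d^{3/2}$.*

*Proof.* Lemma 3.2 gives $\|\delta_j\|_1\le2\theta$, so $\|\mu_j\|_1\le2\theta$ by induction. Each round therefore costs at most $8\theta$, which proves the cost bound.

Suppose all rounds are completed. At the last time of the epoch, choose $(w^*,c^*)$ with $|w^*|=1$ such that $x=e(w^*,c^*)$ has $\|x\|_1\le1$. Put $a_j=\max\{0,\langle w^*,v_j\rangle\}$, so that $\sum_ja_j^2=1$. For indices with $x_i>0$ define
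$$r_{ji}=\frac{\delta_{ji}}{\mu_{ji}+x_i/D},\qquad z_{ji}=\frac{\ln(1+\eta r_{ji})}{\eta},\qquad\text{and put}\quad\alpha_j=\sum_ix_iz_{ji}.$$

We first bound $\sum_j\alpha_j$. Step 3 gives
$$\mu_{j+1,i}+x_i/D\ge(\mu_{ji}+x_i/D)(1-\eta)(1+\eta r_{ji}).$$
Since $\ln(1-\eta)\ge-2\eta$, it follows that $\Psi_x(\mu_{j+1})-\Psi_x(\mu_j)\ge\eta\alpha_j-2\eta$. Sum over $j$ and apply (2). As $\ln(1+2D\theta)\le\ln(81d^{3/2})\le5\sqrt d$, we get
$$\sum_j\alpha_j\le4d+\eta^{-1}\ln(1+2D\theta)\le14d.\tag{3}$$

Next we compare $a_j$ with $\alpha_j$. Omitting indices, $r=(\exp(\eta z)-1)/\eta\le z\exp(\eta z)$. Hence
$$\ln(1+r)\le\ln(1+z)+\eta z\le\sqrt z+\eta z.$$
By Observation 2.2, Lemma 3.2 and the Cauchy–Schwarz inequality,
$$a_j\theta\le\Psi_x(\mu_j+\delta_j)-\Psi_x(\mu_j)=\sum_ix_i\ln(1+r_{ji})\le\sqrt{\alpha_j}+\eta\alpha_j.$$
The first inequality is trivial when $a_j=0$. Taking Euclidean norms over $j$ and using (3), we obtain
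$$\theta\le\sqrt{14d}+14\eta d<11\sqrt d,$$
a contradiction. ∎

### 3.3 The randomized lower bound

In the randomized ratio the logarithmic factor cannot be removed. To show this we hide both the direction and the point that should move. The point is hidden by random halving, as is usual in lower bounds for online covering.

**Lemma 3.5.** *There is a random input with $\mathrm{opt}(n)\le4$ on which every deterministic algorithm has $\mathbb{E}\|\ell\|_1=\Omega(d^{1/3}\log^{2/3}d)$.*

*Proof.* Let $d$ be large, and let $N=2^\nu$ be the largest power of two that is at most $d/2$. Put
$$k=d-1-N,\qquad\rho=\lfloor(c_0k/\nu)^{1/3}\rfloor,\qquad m=\nu\rho,\qquad A=N(m+1).$$
Then $m\rho^2\le c_0k$ and $m=\Theta(d^{1/3}\log^{2/3}d)$.

*The input.* Take the chain $W_t$ of Lemma 2.7. Independently, let $S_1=\{1,\dots,N\}$, and let $S_{j+1}$ be a uniformly random half of $S_j$ for $j\le\nu$.

Write $\mathbb{R}^{d-1}=\mathbb{R}^k\times\mathbb{R}^N$. Present pairs at $b_i=(0,Af_i)$ for $i\le N$, and let $\bar b_j$ be the average of the $b_i$ with $i\in S_j$. Divide the rounds $1,\dots,m$ into $\nu$ consecutive blocks of $\rho$ rounds. In a round $t$ of block $j$, present anchors at the vertices of
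$$Q_t=\big\{(x,z):\ \|(x,z)-\bar b_j\|_\infty\le m+1,\ \ \langle w,x\rangle\le2/|S_j|\text{ for all }w\in W_t\big\}.$$
Choose $M$ for $\varepsilon=1/N$ and $\Lambda=A+(m+1)\sqrt d$.

*The optimum.* Take $w^*\in W_m$ and $i^*\in S_{\nu+1}$, and put $u=(w^*,-2f_{i^*}/A)$. On $Q_t$ we have $z_{i^*}\ge A/|S_j|-(m+1)$, and so $\langle u,(x,z)\rangle\le2/N$. By Lemma 2.5(a), the blue point of pair $i^*$ has error at most $2+2/N$. Every other blue point has error at most $2/N$, and the red points have none. The total is at most 4.

*The algorithm.* Let $F$ be the event $\|\ell\|_1>m$. We may assume $\Pr[F]\le1/2$. Fix a block $j$. Put $x_0=0$, and for $t\ge1$ let $x_t\in\mathbb{R}^k$ be the sum, over $i\in S_j$, of the first $k$ coordinates of the position of pair $i$ after round $t$.

Outside $F$, the average position of these pairs stays within $m$ of $\bar b_j$. If a round $t$ of block $j$ were not an escape, then $Q_t$ would contain the ball of radius $1/N$ about that average. This is excluded by Lemma 2.5(b). So outside $F$ all $\rho$ rounds of the block are escapes.

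Given all the sets $S_1,\dots,S_{\nu+1}$, the vector $x_t$ is a function of $W_0,\dots,W_t$. Apply Lemma 2.7 conditionally with $T=j\rho$, and then average. It shows that the members of the pairs in $S_j$ travel an expected total of at least $\rho/14$ by the end of block $j$.

The input up to that moment is determined by the chain $W_t$ and by $S_1,\dots,S_j$. Given these, $S_{j+1}$ is still a uniformly random half of $S_j$. Thus the pairs in $S_j\setminus S_{j+1}$ account for expected work at least $\rho/28$. These $\nu$ sets are disjoint, so $\mathbb{E}\|\ell\|_1\ge m/28$. ∎

The deterministic lower bound is Lemma 2.6. With Observation 2.1 we have proved the following.

**Theorem 3.6.** *The optimal competitive ratio for* MinSum *in $\mathbb{R}^d$, $d\ge2$, is $\Theta(d^{3/2})$ for deterministic algorithms and $\Theta(d^{1/3}\log^{2/3}d)$ for randomized algorithms.*

## 4 MinSum²

For $q=2$ a greedy rule gives runs with a single stage. Start from $y=0$. At time $t$, quit if $h_t(v)<1/\beta$. Otherwise replace $y$ by the nearest point of $Y_t(v)$.

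No coordinate decreases, since restoring a decreased coordinate would give a nearer point of $Y_t(v)$.

To bound the norm, let $T$ be the last time at which the run is active, and take $x\in Y_T(v)$ with $\|x\|_2\le\beta$. Each update is a projection onto the closed convex set $Y_t(v)\times\mathbb{R}^{T-t}$, which contains $x$. The distance from $y$ to $x$ therefore never increases. Hence $\|y-x\|_2\le\beta$ and $\|y\|_2\le2\beta$.

We can now apply Lemmas 2.3 and 2.4 with $J=1$. By Observation 2.1, the deterministic algorithm has $\|\ell\|_2^2=O(d^3)\,\mathrm{opt}(n)^2$. The randomized one has $\mathbb{E}\|\ell\|_2^2=O(d^{2/3})\,\mathrm{opt}(n)^2$.

Since $\mathbb{E}\|\ell\|_2^2\ge(\mathbb{E}\|\ell\|_\infty)^2$, Lemmas 2.6 and 2.8 give matching lower bounds.

**Theorem 4.1.** *The optimal competitive ratio for* MinSum² *in $\mathbb{R}^d$ is $\Theta(d^3)$ for deterministic algorithms and $\Theta(d^{2/3})$ for randomized algorithms.*

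## 5 MinMis

Here we assume general position: any $d+1$ or fewer input points are affinely independent. A separator of a subset of the input can then be perturbed so that it contains no point. By Kirchberger's theorem [13], every inseparable subset therefore contains an inseparable subset of at most $d+2$ points.

We apply the usual greedy rule for hitting sets. While the unmarked points are inseparable, mark an inseparable set of at most $d+2$ of them. Then place all marked points on a separator of the unmarked ones. The marked sets are disjoint, and every hyperplane misclassifies an original point of each. So the ratio is at most $d+2$.

For the lower bound, take the $d+1$ vertices of a simplex, colored red, and one interior point, colored blue. Choose small disjoint neighborhoods of these points, with the same colors, so that two conditions hold. Any choice of one point from each neighborhood is inseparable. The union of any $d+1$ neighborhoods is separable.

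Present one point in each neighborhood. After the algorithm responds, some neighborhood has no unmoved input point. Present a new point there, in general position, and continue in this way until $d+1$ new points have been presented.

Each neighborhood always has at most one unmoved point, and at the end some neighborhood has none. So at least $d+2$ of the $2d+3$ points have moved. On the other hand, some neighborhood received only one point, and the input without that point is separable. The optimum is therefore 1.

**Theorem 5.1.** *On inputs in general position in $\mathbb{R}^d$, the optimal deterministic competitive ratio for* MinMis *is $d+2$.*

We have not determined the randomized ratio for MinMis.

**Table 1: Optimal competitive ratios.**

| Algorithms | MinMax | MinSum | MinSum² | MinMis (∗) |
|---|---|---|---|---|
| Deterministic | $\Theta(d^{3/2})$ | $\Theta(d^{3/2})$ | $\Theta(d^3)$ | $d+2$ |
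| Randomized | $\Theta(d^{1/3})$ | $\Theta(d^{1/3}\log^{2/3}d)$ | $\Theta(d^{2/3})$ | open; at most $d+2$ |

(∗) inputs in general position
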